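\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Polynomial-Size Linear and Second-Order Cone Relaxations\\
Need Nearly $n^2$ Gaussian Equations for Stable Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PhaseLift recovers every vector in $\R^n$ stably from $O(n)$ Gaussian
quadratic equations, using one $n\times n$ semidefinite constraint. We
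show that this constraint has no small substitute, even if the
substitute is designed after the measurement vectors have been drawn.
Consider a convex relaxation of the rank-one matrices that is described,
with auxiliary variables, by $N$ semidefinite blocks of size $k$. It may
depend on the measurement vectors but not on the observed values. For
$n\le m\le n^2$ Gaussian equations, with high probability, every such
relaxation that is stable with constant $C_0$ obeys
$k\log(nN)\ge c\,(n^2/m)^{1/8}/(C_0\log n)$. For fixed $C_0$, linear and
second-order cone relaxations of polynomial size therefore need
$n^{2-o(1)}$ equations, and with $O(n)$ equations they need size
$\exp(n^{1/8-o(1)})$. The bound is sharp up to the exponent $1/8$ and
logarithmic factors. The proof follows a random walk of reflections while
running a diffusion backward in time, and shows that the result preserves
positivity up to a stretched-exponential error.
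\end{abstract}

\section{Introduction}

Let $x_0\in\R^n$ be unknown, and consider the noisy quadratic equations
\begin{equation}\label{eq:data}
b_i=\ip{a_i}{x_0}^2+w_i,\qquad i=1,\dots,m,
\end{equation}
where the $a_i$ are independent standard Gaussian vectors. With
$\cA(X)=(a_i^TXa_i)_{i\le m}$, they read $b=\cA(x_0x_0^T)+w$ and are
linear in the matrix $x_0x_0^T$. A convex method chooses a convex set
$\cC$ of symmetric matrices and solves
\begin{equation}\label{eq:prog}
\text{minimize}\quad\|\cA(X)-b\|_1\qquad\text{subject to}\quad X\in\cC.
\end{equation}
Without a constraint this is linear regression, and it needs on the order
of $n^2$ equations. PhaseLift \cite{CSV} uses the positive semidefinite
cone; see also \cite{DH}. Cand\`es and Li proved that this choice brings
the number of equations down to the order of $n$.

\begin{theorem}[\cite{CL}]\label{thm:CL}
Let $\cC$ be the positive semidefinite cone and let $m\ge c_0n$. With
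probability $1-O(e^{-cm})$, for all $x_0$ and $w$, every solution of
\eqref{eq:prog} obeys
\begin{equation}\label{eq:CL}
\|\hat X-x_0x_0^T\|_F\le C_0\,\|w\|_1/m .
\end{equation}
Here $c,c_0,C_0$ are positive numerical constants.
\end{theorem}

A large semidefinite constraint is expensive, and it is common to replace
one by linear inequalities, second-order cones or small semidefinite
blocks \cite{AM,BDMS}. There is reason to try this here. The data involve
only $m\ll n^2$ directions in the space of matrices, and these directions
are known before any signal is measured. A set fitted to them need not
resemble the semidefinite cone elsewhere. We ask two questions.
\begin{quote}\em
Can a small linear or second-order cone program, tailored to the vectors
$a_i$, match Theorem~\ref{thm:CL}? If not, how much can it gain over
linear regression?
\end{quote}
The answer to the first is no, and the gain is at most a power of
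$\log n$.

We measure size as in the theory of extended formulations \cite{Y,GPT}.
A convex set has a \emph{$(k,N)$-lift} if it is an affine image of an
affine section of $(\mathbb S^k_+)^N$, where $\mathbb S^k_+$ is the cone
of real positive semidefinite $k\times k$ matrices. Linear programs have
$k=1$. Second-order cone programs have $k=2$, with $N$ proportional to
the total dimension of the cones \cite{BN}. Free variables add at most
twice the ambient dimension to $N$, which affects only constants below.

To make the task easier for the relaxation, we give it the norm of the
signal and tolerate a fixed error. A \emph{relaxation} is a convex set
$\cC$ containing $xx^T$ for every unit vector $x$. It is
\emph{$C_0$-stable}, for $C_0\ge1$, if for all unit $x_0$ and all $w$,
every solution of \eqref{eq:prog} obeys
\begin{equation}\label{eq:stable}
\|\hat X-x_0x_0^T\|_F\le C_0\,\|w\|_1/m+1/4 .
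\end{equation}
Throughout, $n\ge3$, the letters $c,C$ denote positive numerical
constants, and
\begin{equation}\label{eq:eps}
\varepsilon=C_1\,k\log(nN)\,\Bigl(\frac m{n^2}\Bigr)^{1/8}\log n,
\end{equation}
where $C_1$ is a sufficiently large numerical constant.

\begin{theorem}\label{thm:main}
Let $n\le m\le n^2$. With probability $1-O(1/n)$ over the $a_i$, the
following holds simultaneously for all relaxations $\cC$ with a
$(k,N)$-lift. If $\varepsilon\le1$, then for at least $99\%$ of the unit
vectors $x_0$ there is $X\in\cC$ with $\tr X=1$ and
\begin{equation}\label{eq:fake}
\frac1{\sqrt m}\|\cA(X-x_0x_0^T)\|_2\le\varepsilon,
\qquad \|X\|_F\le C\frac{\sqrt m}{n}.
\end{equation}
Consequently, every $C_0$-stable relaxation with a $(k,N)$-lift obeys
\begin{equation}\label{eq:lower}
k\log(nN)\ \ge\ \frac{c}{C_0\log n}\Bigl(\frac{n^2}{m}\Bigr)^{1/8}.
\end{equation}
\end{theorem}

The order of the quantifiers matters: $\cC$ is chosen after the $a_i$,
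with no limit on the computation spent or on the coefficients used. For
fixed $C_0$, a linear or second-order cone relaxation of polynomial size
needs $m\gtrsim n^2/\log^{16}n$. When $m=O(n)$, it needs size
$\exp(n^{1/8-o(1)})$, and a relaxation with polynomially many blocks
needs blocks of size $n^{1/8-o(1)}$.

One might hope to do better with another loss or with a regularizer. Our
second result covers objectives that are jointly convex in the unknown
and the data, and Lipschitz in the data.

\begin{theorem}\label{thm:objective}
On the event of Theorem~\ref{thm:main}, the following also holds. Let
$\Phi(X,b)$ take values in $\R\cup\{+\infty\}$, and suppose that its
epigraph has a $(k,N)$-lift with $\varepsilon\le1$. Assume that
$V(b)=\inf_X\Phi(X,b)$ is finite and that
\begin{equation}\label{eq:lip}
\Phi(X,b')\le\Phi(X,b)+\|b-b'\|_2/\sqrt m\qquad\text{for all }X,b,b'.
\end{equation}
Then there are a unit vector $x_0$ and a matrix $X$ such that, with
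$b=\cA(x_0x_0^T)$,
\[
\Phi(X,b)\le V(b)+\varepsilon\qquad\text{and}\qquad
\|X-x_0x_0^T\|_F\ge1/3 .
\]
\end{theorem}

For comparison, let $\Phi(X,b)=\|\cA(X)-b\|_1/m$ on the semidefinite cone
and $+\infty$ outside it. Then Theorem~\ref{thm:CL} puts every
$\eta$-optimal point within $C_0\eta$ of $x_0x_0^T$.

The last result shows that a power of $n^2/m$ is the right form for
\eqref{eq:lower}.

\begin{theorem}\label{thm:upper}
There are numerical constants $C,C_0$ for which each of the following
holds with probability $1-O(e^{-cm})$.
\begin{enumerate}
\item[(i)] If $m\ge Cn^2$, the unconstrained program obeys \eqref{eq:CL}.
\item[(ii)] If $\log n\le k\le n$ and $m\ge Cn^2/k$, an explicit
relaxation with a $(k,4n^2)$-lift obeys \eqref{eq:CL}, and a polytope
with at most $n^{Ck}$ facets is a $C_0$-stable relaxation.
\end{enumerate}
\end{theorem}

The closest earlier lower bounds are those of Fawzi \cite{F} and Song and
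Parrilo \cite{SP}, which follow work of Braun, Fiorini, Pokutta and
Steurer \cite{BFPS}. They show that small lifts cannot approximate the
set of trace-one semidefinite matrices, either in all directions or in
Gaussian width. These results do not exclude a set that is accurate only
for $m$ prescribed measurements. Likewise, in the lower bounds for
constraint satisfaction in \cite{CLRS,KMR,BCR}, the linear program is
fixed before the positions of the constraints are chosen. We borrow from
that literature the plan of constructing a signed distribution that a
small program cannot tell from a true one. What is new is the
construction, which must withstand inequalities built from the $a_i$
themselves. The tradeoff between sample size and the cost of a convex
relaxation was put forward by Chandrasekaran and Jordan \cite{CJ}.

Our theorems concern stability, and do not rule out exact recovery from
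noiseless data by an unstable program. They are also not bounds on the
running time of general algorithms. For example, PhaseMax \cite{BR,GS} is
a small linear program for real signals, but its objective is an anchor
vector, usually obtained from the data by an eigenvector computation. It
therefore falls outside both theorems.

\section{Proofs}

We work with real measurements. The lower bounds carry over to complex
Gaussian measurements and sets of Hermitian matrices, with $x_0$ ranging
over real unit vectors. Indeed, for real $x_0$ we have
$|\ip{a}{x_0}|^2=\ip{\operatorname{Re}a}{x_0}^2+\ip{\operatorname{Im}a}{x_0}^2$,
and the argument below applies to the $2m$ real and imaginary parts.

We write $\|\cdot\|$ for the operator norm and $f_-=\max(-f,0)$. Put
\[
u_i=a_i/\|a_i\|_2,\qquad P_i=u_iu_i^T,\qquad Q_i=P_i-I/n,
\]
and note that $Q_i^2=(1-2/n)P_i+I/n^2$.

The idea is as follows. Reflecting a signal in the hyperplane $u_i^\perp$
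preserves its $i$th measurement and perturbs the others slightly. When
all $m$ reflections are applied at random times, the perturbations add up
to something close to a diffusion, which erases the data. We cancel that
diffusion by running it backward. The resulting evolution nearly
preserves the measurements and forgets the rest of $x_0x_0^T$. It is not
a Markov process, but we show that it nearly preserves the sign of any
one bounded function. A union bound then handles all the constraints of a
small lift.

\subsection{The measurement vectors}

Let $G$ be the $m\times m$ matrix with entries $G_{ij}=\ip{Q_i}{Q_j}$ for
$i\ne j$. Let $M$ be the symmetric $mn\times mn$ matrix with blocks
$M_{ij}=Q_jQ_i$ for $i\ne j$; note the order of the factors. The diagonal
entries of $G$ and the diagonal blocks of $M$ are zero.

\begin{lemma}\label{lem:random}
Let $n\le m\le n^2$ and $\delta=(\sqrt m/n)\log^3n$. With probability
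$1-O(1/n)$,
\begin{equation}\label{eq:event}
\|G\|\le\delta,\qquad\|M\|\le\delta,\qquad\max_i\|a_i\|_2^2\le2n .
\end{equation}
\end{lemma}

\begin{proof}
The last bound is a chi-squared tail estimate. Let $p=\lceil\log n\rceil$
and write $[Z]_p=(\E|Z|^p)^{1/p}$. For independent positive semidefinite
matrices $Y_j$ of dimension at most $n^3$, the moment inequality
\cite[Theorem A.1]{CGT} gives
\begin{equation}\label{eq:ros}
\Bigl[\,\Bigl\|\sum_jY_j\Bigr\|\,\Bigr]_p\le
2\Bigl\|\sum_j\E Y_j\Bigr\|+C\log n\,\bigl[\max_j\|Y_j\|\bigr]_p .
\end{equation}
Set $\mu=\max_{i\ne j}\ip{u_i}{u_j}^2$ and $U=1+\|\sum_iP_i\|$. Standard
sub-Gaussian estimates give $[\mu]_{2p}\le C(\log n)/n$ and
$[U]_{2p}\le Cm/n$. Also $\|\sum_iQ_i^2\|\le U$.

A matrix with zero diagonal blocks is four times the average of its
restrictions to $S\times S^c$ over all $S\subset\{1,\dots,m\}$. It thus
suffices to bound these restrictions. Fix $S$ and condition on
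$(u_i)_{i\in S}$. The columns indexed by $j\in S^c$ are then independent.

For $G$, the columns $g_j=(\ip{Q_i}{Q_j})_{i\in S}$ satisfy
\[
\E g_jg_j^T=\frac{2}{n(n+2)}\bigl(\ip{Q_i}{Q_{i'}}\bigr)_{i,i'\in S},
\qquad\|g_j\|_2^2\le m(\mu+1/n)^2 .
\]
In particular $\|\E g_jg_j^T\|\le2n^{-2}(1+\|G\|)$.

For $M$, let $Z_j=(Q_jQ_i)_{i\in S}$ be the $j$th block column. For every
fixed square matrix $B$,
\[
\E\,Q_jBQ_j=\frac{(\tr B)I+B^T-(2/n)B}{n(n+2)} .
\]
The $(i,i')$ block of $\E Z_jZ_j^T$ is obtained by taking $B=Q_iQ_{i'}$.
Bounding the three resulting block matrices separately yields
\[
\|\E Z_jZ_j^T\|\le n^{-2}\bigl(2+\|G\|+\|M\|+2U/n\bigr).
\]
Since $Q_iu_j=\ip{u_i}{u_j}u_i-u_j/n$, we also have
\[
\|Z_j\|^2=\Bigl\|\sum_{i\in S}Q_iQ_j^2Q_i\Bigr\|\le2\mu U+2m/n^2+U/n^2 .
\]

Apply \eqref{eq:ros} to $g_jg_j^T$ and to $Z_jZ_j^T$, remove the
conditioning, and average over $S$. The finite number
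$z=[\,\|G\|+\|M\|\,]_{2p}$ obeys $z^2\le C(m/n^2)(z+\log^3n)$. Hence
$z\le C(\sqrt m/n)\log^{3/2}n$, and Markov's inequality finishes the
proof.
\end{proof}

The lower bounds use nothing else about the $a_i$. Until
Section~\ref{sec:upper} we fix vectors obeying \eqref{eq:event} and
assume $\delta\le1$, as we may when $\varepsilon\le1$. Note that
$\delta\ge\sqrt m/n\ge n^{-1/2}$.

\subsection{A signed generator}

Let $y$ be a standard Gaussian vector in $\R^n$, and let
$\hat y=y/\|y\|_2$. Expectations, inner products and $L^p$ norms of
functions now refer to $y$. We recall some standard facts; see \cite{J}.

The space $L^2$ is the orthogonal sum of the spaces $\cH_d$ of Hermite
polynomials of degree $d$, and $\cH_d$ is isometric to the space of
symmetric tensors of order $d$. The operator $\cN=y\cdot\nabla-\Delta$
acts on $\cH_d$ as multiplication by $d$. The Ornstein--Uhlenbeck
operators $T_\sigma=e^{-\sigma\cN}$ preserve positivity and contract
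every $L^p$. If $f\in\cH_d$ corresponds to the tensor $\psi$, then
$\|\Delta f\|_2^2=d(d-1)|\tr\psi|^2$. Here $\tr$ contracts two slots and
$|\cdot|$ is the Euclidean norm. The rotation fields
$L_{ab}=y_a\partial_b-y_b\partial_a$ satisfy
\begin{equation}\label{eq:casimir}
\cN^2-\Delta^*\Delta=-\sum_{a<b}L_{ab}^2-(n-2)\cN .
\end{equation}

Let $D_i=u_i\cdot\nabla$ and $\cN_i=D_i^*D_i$, and let
$R_if(y)=f(y-2P_iy)$. On tensors, $\cN_i=\sum_{p=1}^dP_i^{(p)}$, where
the superscript names the slot on which $P_i$ acts. Moreover
$R_i=(-1)^{\cN_i}$. Define
\begin{equation}\label{eq:L}
W=\sum_{i=1}^m\Bigl(\frac{R_i-I}2+\cN_i\Bigr)
=\sum_{i=1}^m2\Bigl\lfloor\frac{\cN_i}2\Bigr\rfloor,
\qquad
\cL=W-\cN+2\delta(\cN^2-\Delta^*\Delta).
\end{equation}
The operator $\cL$ is symmetric and preserves each $\cH_d$. The terms
$(R_i-I)/2$ generate the reflections, and the terms $+\cN_i$ are the
backward diffusion. The last term controls the radial direction.

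\begin{lemma}\label{lem:spectral}
On $\cH_d$ we have $\cL\preceq7\delta d^2$.
\end{lemma}

\begin{proof}
For $d\le1$ we have $W=0$ and the claim is clear. Let $\psi$ be symmetric
of order $d\ge2$. For $2\le p\le d$, let $\ip{B}{\psi}_{1p}$ be the
contraction of $\psi$ with the matrix $B$ in slots $1$ and $p$. Let
$\Pi_{ip}$ apply $I-P_i$ in each of the slots $2,\dots,p-1$. We have
$2\lfloor\cN_i/2\rfloor\preceq\cN_i1_{\{\cN_i\ge2\}}$. By the symmetry of
$\psi$, and by splitting according to the first slot $p\ge2$ occupied by
$u_i$,
\begin{equation}\label{eq:first}
\ip{\psi}{W\psi}\le
d\sum_i\bigl\langle\psi,P_i^{(1)}1_{\{\cN_i\ge2\}}\psi\bigr\rangle
=d\sum_{i,p}\bigl|\Pi_{ip}\ip{P_i}{\psi}_{1p}\bigr|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:bessel}
\sum_{i,p}\bigl|\Pi_{ip}\ip{Q_i}{\psi}_{1p}\bigr|^2
\le(1+2\delta d)|\psi|^2 .
\end{equation}
By duality, it suffices to show that
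\[
\Bigl|\sum_{i,p}Q_i^{(1p)}\otimes\chi_{ip}\Bigr|^2
\le(1+2\delta d)\sum_p|\chi_p|^2
\]
whenever $\chi_{ip}$ is in the range of $\Pi_{ip}$. Here $Q_i$ fills
slots $1$ and $p$, the tensor $\chi_{ip}$ fills the others, and
$|\chi_p|^2=\sum_i|\chi_{ip}|^2$.

Expand the square. The terms with the same $p$ give
$\sum_{i,j}\ip{Q_i}{Q_j}\ip{\chi_{ip}}{\chi_{jp}}\le(1+\delta)|\chi_p|^2$.
For $p\ne p'$, fix the indices in all slots other than $1,p,p'$. Then
$\chi_{ip}$ and $\chi_{jp'}$ become vectors in $\R^n$, and their term is
$\chi_{ip}^TQ_jQ_i\chi_{jp'}$. Summing over $i\ne j$ and over the fixed
indices gives at most $\|M\|\,|\chi_p|\,|\chi_{p'}|$. When $i=j$, the
vector whose label is the larger of $p,p'$ is orthogonal to $u_i$. Only
the part $I/n^2$ of $Q_i^2$ then contributes. The total is at most
\[
\bigl(1+\delta+(d-2)(\delta+n^{-2})\bigr)\sum_p|\chi_p|^2,
\]
which proves \eqref{eq:bessel}.

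Now substitute $P_i=Q_i+I/n$ in \eqref{eq:first} and use
$|v+v'|^2\le(1+\delta)|v|^2+(2/\delta)|v'|^2$. Since $m/n^2\le\delta^2$,
\begin{align*}
\ip{\psi}{W\psi}
&\le d(1+\delta)(1+2\delta d)|\psi|^2
+\frac{2m}{\delta n^2}\,d(d-1)|\tr\psi|^2\\
&\le(d+5\delta d^2)|\psi|^2+2\delta\ip{\psi}{\Delta^*\Delta\psi}.
\end{align*}
The lemma follows from \eqref{eq:L}.
\end{proof}

The next lemma is a form of the Stroock--Varopoulos inequality \cite{V}.
That inequality needs the jump rates to be nonnegative. For a diffusion
it is an identity, so the sign of the diffusion does not matter.

\begin{lemma}\label{lem:energy}
Let $F$ be a polynomial and $F_s=e^{s\cL}F$. Then
\[
\frac{d}{ds}\|(F_s)_-\|_4^4\le21\delta\,\bigl\|\cN\bigl((F_s)_-^2\bigr)\bigr\|_2^2,
\qquad
\frac{d}{ds}\|F_s\|_4^4\le21\delta\,\|\cN(F_s^2)\|_2^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:casimir} and integration by parts, the bilinear form of
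$\cL$ is
\begin{align*}
\cQ(f,g)={}&-\frac14\sum_i\E(f-R_if)(g-R_ig)+\sum_i\E\,D_if\,D_ig\\
&-\bigl(1+2\delta(n-2)\bigr)\E\,\nabla f\cdot\nabla g
+2\delta\sum_{a<b}\E\,L_{ab}f\,L_{ab}g .
\end{align*}
Put $\phi=(F_s)_-$ and $g=\phi^2$. The derivative of $\|\phi\|_4^4$ is
$4\cQ(\phi^3,-F_s)$. By the chain rule, each differential term of
$\cQ(\phi^3,-F_s)$ equals $3/4$ of the corresponding term of $\cQ(g,g)$.
For the reflection terms, we use
\[
(\alpha_+^3-\beta_+^3)(\alpha-\beta)\ge
(\alpha_+^3-\beta_+^3)(\alpha_+-\beta_+)\ge
\tfrac34(\alpha_+^2-\beta_+^2)^2 .
\]
The derivative is therefore at most $3\cQ(g,g)$.

The function $g$ is $C^1$, with weak second derivatives of polynomial
growth, so it lies in the domain of $\cN$. Each term of $\cQ(g,g)$ splits
orthogonally over the Hermite components $g_d$ of $g$. Lemma
\ref{lem:spectral} gives
$\cQ(g,g)=\sum_d\ip{g_d}{\cL g_d}\le7\delta\|\cN g\|_2^2$. The second
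inequality is proved in the same way, since
$(\alpha^3-\beta^3)(\alpha-\beta)\ge\frac34(\alpha^2-\beta^2)^2$ for all
real $\alpha,\beta$.
\end{proof}

\subsection{Approximate positivity}

The following proposition is the core of the proof. Operators act
entrywise on matrix-valued functions, whose $L^2$ norm is defined with
the Frobenius norm.

\begin{proposition}\label{prop:K}
There is a numerical constant $c_*\in(0,1/8)$ with the following
property. Let $t\ge\log n$ be an integer and let $\tau\in(0,1]$ obey
\begin{equation}\label{eq:param}
\delta\,t^4\log n\le c_*\tau^4 .
\end{equation}
Then there is a self-adjoint operator $K$ on $L^2$ such that
\begin{enumerate}
\item[(a)] $K1=1$ and $\|K\|\le3/2$;
\item[(b)] $\|(Kf)_-\|_4\le2e^{-t}$ whenever $0\le f\le1$;
\item[(c)] $\|K\beta_i-\beta_i\|_2\le C\tau$ for every $i$, where
$\beta_i(y)=n\ip{u_i}{\hat y}^2$;
\item[(d)] $\|K(\hat y\hat y^T)\|_2\le C\sqrt m/n$.
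\end{enumerate}
\end{proposition}

Taken alone, Lemma~\ref{lem:energy} would give an error that is a power
of $\delta$. To reach the exponential bound (b) we iterate it, using the
fact that a smoothed, nearly nonnegative function has small derivatives
where it is negative.

\begin{lemma}\label{lem:harnack}
Let $t\ge1$, $0<\sigma\le1$ and $\eta\ge e^{-t}$. Let $h$ be a polynomial
with $\|h\|_4\le2$ and $\|h_-\|_4\le\eta$. Then $F=T_\sigma h$ obeys
$\|\cN(F_-^2)\|_2\le C(t/\sigma)\eta^2$.
\end{lemma}

\begin{proof}
Write $F(y)=\E_z\tilde h$, where
$\tilde h=h(e^{-\sigma}y+\sqrt{1-e^{-2\sigma}}\,z)$ and $z$ is an
independent standard Gaussian vector. Integration by parts gives
\[
\nabla F=\frac{\E_z[\tilde h\,z]}{\sqrt{e^{2\sigma}-1}},\qquad
\nabla^2F=\frac{\E_z[\tilde h\,(zz^T-I)]}{e^{2\sigma}-1}.
\]
If $\|v\|_2=\|B\|_F=1$, the $L^{2t}$ norms of $\ip vz$ and
$\ip B{zz^T-I}$ are at most $C\sqrt t$ and $Ct$, respectively. Apply
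H\"older's inequality in $z$, and interpolate the norm of $\tilde h$
between $L^1$ and $L^2$. This gives, pointwise,
\[
|\nabla F|\le C\sqrt{t/\sigma}\;\omega,\qquad
|\nabla^2F|\le C(t/\sigma)\,\omega,\qquad
\omega=(T_\sigma|h|)^{1-1/t}\,(T_\sigma h^2)^{1/(2t)} .
\]
On $\{F\le0\}$ we have $T_\sigma|h|=F+2T_\sigma h_-\le2T_\sigma h_-$.
Therefore
\[
\|\omega1_{\{F\le0\}}\|_4\le(2\eta)^{1-1/t}\,2^{1/t}\le2e\eta .
\]
Also $F_-\le T_\sigma h_-$, so $\|F_-\|_4\le\eta$. For $g=F_-^2$ we have,
almost everywhere,
\[
\nabla g=-2F_-\nabla F,\qquad
\nabla^2g=2\,\nabla F\,\nabla F^T1_{\{F<0\}}-2F_-\nabla^2F .
\]
The claim follows from the Cauchy--Schwarz inequality and the identity
$\|\cN g\|_2^2=\|\nabla g\|_2^2+\|\nabla^2g\|_2^2$.
\end{proof}

We also need a smoothing operator whose values are polynomials of low
degree. It comes from a conformal change of variable, a device used for
related estimates in \cite{EI}. We rely on the following case of
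Weissler's theorem \cite{W}: if $\rho\in\mathbb C$ and
$|1-\rho^2|\le2(1-|\rho|^2)$, then the operator $\rho^{\cN}$, which
multiplies $\cH_d$ by $\rho^d$, is a contraction on $L^4$.

\begin{lemma}\label{lem:poly}
For $0<\tau\le1$ and an integer $D\ge1$, there is an operator $J$ that
multiplies $\cH_d$ by a number $\mu_d\in[0,1]$, with $\mu_0=1$ and
$\mu_d=0$ for $d>D$, such that
\[
\|J-T_\tau\|_{L^4\to L^4}\le3\tau^{-2}e^{-D\tau^2/3}.
\]
\end{lemma}

\begin{proof}
The function $\rho(\zeta)=(1-\sqrt{1-\zeta^2})/\zeta$ maps the unit disc
into itself, vanishes at $0$, and has nonnegative Taylor coefficients.
Since $\zeta=2\rho/(1+\rho^2)$, we have $|1+\rho^2|>2|\rho|$ on the disc.
Hence
\[
|1-\rho^2|^2=2+2|\rho|^4-|1+\rho^2|^2<2(1-|\rho|^2)^2 .
\]
Expand $\rho(\zeta)^{\cN}=\sum_j\zeta^jJ_j$, first on polynomials. By
Weissler's theorem and Cauchy's estimate, each $J_j$ is a contraction on
$L^4$. It multiplies $\cH_d$ by a nonnegative number, which is zero for
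$d>j$. Take $\zeta=1/\cosh\tau$, so that $\rho(\zeta)=e^{-\tau}$, and put
$J=\sum_{j\le D}\zeta^jJ_j$. The tail is bounded using
$\zeta\le e^{-\tau^2/3}$ and $1-\zeta\ge\tau^2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Put $\ell=\log n$ and $D=\lceil12t/\tau^2\rceil$, and define
\[
K=e^{\ell\cL}\,T_\tau J .
\]
By \eqref{eq:param}, $\tau^4\ge1/n$ and $\delta D^2\ell\le169c_*$. In
particular the error in Lemma~\ref{lem:poly} is at most $e^{-2t}$. The
three factors of $K$ commute and fix constants, and
Lemma~\ref{lem:spectral} gives $\|K\|\le e^{7\delta D^2\ell}$. This
proves (a) if $c_*$ is small.

For (b), fix $0\le f\le1$, put $\sigma=\tau/t$, and consider
\[
F_s^{(r)}=e^{s\cL}\,T_{r\sigma}Jf,\qquad 0\le s\le\ell,\quad r=0,\dots,t.
\]
These are polynomials of degree at most $D$. At time zero,
$\|(F_0^{(r)})_-\|_4\le e^{-2t}$ and $\|F_0^{(r)}\|_4\le1+e^{-2t}$. Their
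squares have degree at most $2D$, so the second part of
Lemma~\ref{lem:energy} yields
\[
\|F_s^{(r)}\|_4\le(1+e^{-2t})\,e^{21\delta D^2\ell}\le2 .
\]
We show by induction on $r$ that
\begin{equation}\label{eq:induct}
\sup_{0\le s\le\ell}\|(F_s^{(r)})_-\|_4\le\eta_r:=2e^{-r}.
\end{equation}
The case $r=0$ follows from the preceding bound. Suppose that
\eqref{eq:induct} holds for some $r<t$. Since
$F_s^{(r+1)}=T_\sigma F_s^{(r)}$, Lemma~\ref{lem:harnack} applies at
every time $s$. Integrating the first part of Lemma~\ref{lem:energy}
gives
\[
\|(F_s^{(r+1)})_-\|_4^4\le e^{-8t}+C\delta\ell\,\frac{t^4}{\tau^2}\,\eta_r^4
\le e^{-8t}+Cc_*\eta_r^4\le\eta_{r+1}^4
\]
if $c_*$ is small. This completes the induction, and $Kf=F_\ell^{(t)}$.

For (c), identify $\cH_2$ with the symmetric matrices. There,
\begin{equation}\label{eq:L2}
\cL B=2\sum_j\ip{P_j}{B}P_j-(2-8\delta)B-4\delta(\tr B)I .
\end{equation}
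Hence $\ip{P_i}{\cL P_i}\ge0$. By Lemma~\ref{lem:spectral}, the operator
$H=28\delta-\cL$ is positive semidefinite on $\cH_2$, and
$\ip{P_i}{HP_i}\le28\delta$. Since $(1-e^{-v})^2\le v$ for $v\ge0$, we
get $|e^{-\ell H}P_i-P_i|^2\le28\delta\ell$. On $\cH_2$,
\[
K=\mu_2e^{-2\tau}e^{28\delta\ell}e^{-\ell H}=(1+O(\tau))\,e^{-\ell H}.
\]
So $K$ moves $\ip{u_i}{y}^2$ by at most $C\tau$ in $L^2$. The difference
$\beta_i-\ip{u_i}y^2=(n-\|y\|_2^2)\ip{u_i}{\hat y}^2$ has $L^2$ norm
$O(n^{-1/2})$, and (c) follows from (a).

For (d), write
\[
\hat y\hat y^T=\frac In+\frac{yy^T-I}n
+\Bigl(1-\frac{\|y\|_2^2}n\Bigr)\hat y\hat y^T .
\]
The first and last terms have $L^2$ norm $O(n^{-1/2})$. By \eqref{eq:L2},
$\cL$ equals $-2+8\delta\le-1$ on the matrices orthogonal to
$I,P_1,\dots,P_m$. Consequently
\[
\|K(yy^T-I)\|_2^2=2\tr\bigl(K^2|_{\cH_2}\bigr)
\le C(m+1)+2n^2e^{-2\ell}\le Cm .\qedhere
\]
\end{proof}

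\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:objective}}

We first show that $K$ acts like an average on any set with a small lift.
Rescaling the blocks is a familiar step in this subject; compare
\cite{BDP,SP}.

\begin{lemma}\label{lem:lift}
Let $\cC$ have a $(k,N)$-lift with $k\le n$. Suppose that
$t\ge C_2k\log(nN)$ in Proposition~\ref{prop:K}, where $C_2$ is a large
numerical constant. Let $\xi:\R^n\to\cC$ be measurable and take finitely
many values. Then there is a convex combination $\bar\xi$ of these values
such that
\[
\xi'(y):=(1-n^{-2})\,K\xi(y)+n^{-2}\,\bar\xi
\]
belongs to $\cC$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Write $\cC=\pi(\mathcal E\cap(\mathbb S_+^k)^N)$, with $\mathcal E$ and
$\pi$ affine. Choose a preimage of each value of $\xi$. This gives a
finitely valued map $Z=(Z_1,\dots,Z_N)$ into
$\mathcal E\cap(\mathbb S_+^k)^N$ with $\pi Z=\xi$. Since $K1=1$, we have
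$KZ(y)\in\mathcal E$ and $\pi KZ=K\xi$. It remains to check
semidefiniteness.

Restrict block $j$ to the sum of the ranges of the matrices $Z_j(y)$. In
the convex hull of the values of $Z$, choose a point $Z^{(j)}$ that
maximizes the determinant of this block. After a change of basis in block
$j$, we may assume that $Z^{(j)}_j=I$. First-order optimality then gives
$\tr Z_j(y)\le k$ for all $y$. The average $\bar Z=N^{-1}\sum_jZ^{(j)}$
obeys $\bar Z_j\succeq I/N$ for every $j$. Put $\bar\xi=\pi\bar Z$ and
$q=n^2Nk$. It suffices to show that $KZ_j(y)\succeq-I/q$ for all $j$.

By (a), $\|KZ_j(y)\|\le q$ except with probability $4k^2/q^2$. For a unit
vector $v$, apply (b) to $v^TZ_jv/k$. It gives
$v^TKZ_j(y)v\ge-1/(2q)$ except with probability $(4qke^{-t})^4$. Take a
$1/(4q^2)$-net of the unit sphere with at most $(12q^2)^k$ points. If the
norm bound holds and the second bound holds on the net, then
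$KZ_j(y)\succeq-I/q$. The total probability of failure is at most
\[
N\bigl(4k^2/q^2+(12q^2)^k(4qke^{-t})^4\bigr)\le1/n .\qedhere
\]
\end{proof}

Assume that $\varepsilon\le1$, and choose
\[
t=\lceil C_2k\log(nN)\rceil,\qquad
\tau=t\,(\delta\log n/c_*)^{1/4}=c_*^{-1/4}\,t\,(m/n^2)^{1/8}\log n .
\]
Then \eqref{eq:param} holds, $k\le n$, and $\tau\le C\varepsilon/C_1$. By
enlarging $C_1$ we can make $\tau/\varepsilon$ smaller than any given
numerical constant.

Write $|w|_m=\|w\|_2/\sqrt m$ and $b(x)=\cA(xx^T)$. For unit $x$, the
entries of $b(x)$ lie in $[0,2n]$, and $\E|b(\hat y)|_m^2\le12$. Fix a
finite $n^{-2}$-net of the unit sphere, and let $y^\sharp$ be a net point
closest to $\hat y$. Replacing $\hat y$ by $y^\sharp$ changes
$\hat y\hat y^T$ by at most $2n^{-2}$, and each entry of $b(\hat y)$ by
at most $4/n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:lift} to $\xi(y)=y^\sharp(y^\sharp)^T$, and call the
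result $X(y)$. It has trace one. Since
$b_i(\hat y)=(\|a_i\|_2^2/n)\beta_i(y)$, properties (a), (c) and (d) give
\[
\E\,|\cA(X(y))-b(\hat y)|_m^2\le C\tau^2,\qquad
\E\|X(y)\|_F^2\le Cm/n^2 .
\]
The assumption $\varepsilon\le1$ forces $n$ to be large. By Markov's
inequality, with probability at least $0.99$ the matrix $X(y)$ lies in
$\cC$ and obeys \eqref{eq:fake} for $x_0=\hat y$. As $\hat y$ is uniform
on the sphere, this proves the first claim.

Suppose that \eqref{eq:lower} fails, with $c$ small. Then
$\varepsilon\le1/(4C_0)$, and the matrix $X$ in \eqref{eq:fake} has
$\|X\|_F<1/2$. Take $w=\cA(X-x_0x_0^T)$. Then $X$ solves \eqref{eq:prog}
with zero loss, and its error exceeds $1/2$. But
$C_0\|w\|_1/m+1/4\le1/2$, which contradicts \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:objective}]
Subtract a constant from $\Phi$ so that $V(0)=0$. By \eqref{eq:lip}, $V$
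is $1$-Lipschitz for $|\cdot|_m$. Suppose that the conclusion fails. For
each net point $v$ choose $\hat X(v)$ with
$\Phi(\hat X(v),b(v))\le V(b(v))+\tau$. Then
$\|\hat X(v)-vv^T\|_F<1/3$. Apply Lemma~\ref{lem:lift} to the epigraph of
$\Phi$ and the map
\[
\xi(y)=\bigl(\hat X(y^\sharp),\ b(y^\sharp),\ V(b(y^\sharp))+\tau\bigr).
\]
Write $\xi'=(X',b',V')$, and let $\Omega$ be the event that $\xi'(y)$ is
in the epigraph. Define
\[
\Gamma(y)=V'(y)+|b'(y)-b(\hat y)|_m-V(b(\hat y)).
\]
On $\Omega$, \eqref{eq:lip} gives
$0\le\Phi(X'(y),b(\hat y))-V(b(\hat y))\le\Gamma(y)$.

The operator $K$ preserves expectations, because it is self-adjoint and
fixes constants. With (a) and (c), this gives $\E\Gamma\le C\tau$ and
$\|\Gamma\|_2\le C$. Hence
$\E\,\Gamma1_\Omega\le C\tau+Cn^{-1/2}\le C\tau$. By Markov's inequality,
$X'(y)$ is $\varepsilon$-optimal for the data $b(\hat y)$ with
probability at least $0.9$. In that case it is within $1/3$ of
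$\hat y\hat y^T$, by our supposition. Thus
$\|X'\|_2\ge\frac23\sqrt{0.9}>0.6$. On the other hand, (a) and (d) give
\[
\|X'\|_2\le\tfrac32\cdot\tfrac13+C\sqrt m/n<0.6
\]
when $C_1$ is large. This is a contradiction.
\end{proof}

\subsection{Sharpness}\label{sec:upper}

We prove Theorem~\ref{thm:upper} with a standard small-ball argument, of
the kind applied to phase retrieval in \cite{T}. Selecting principal
submatrices by a combinatorial design is an idea found in \cite{BDMS}.
Expectations now refer to the $a_i$ and to independent random signs
$\theta_i$.

Put $\nu(H)=\|H\|_F+|\tr H|$ and $Y=\sum_i\theta_ia_ia_i^T$. Let
$\mathcal D$ be a fixed set of symmetric matrices with $\nu(H)=1$. Since
$\E(a_i^THa_i)^2=2\|H\|_F^2+(\tr H)^2$, Gaussian hypercontractivity and
the Paley--Zygmund inequality give $\E\min(|a_i^THa_i|,1)\ge c$.
Symmetrization, contraction and the bounded differences inequality then
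show that, with probability $1-e^{-cm}$,
\begin{equation}\label{eq:smallball}
\inf_{H\in\mathcal D}\frac{\|\cA(H)\|_1}m\ge
c-\frac Cm\,\E\sup_{H\in\mathcal D}|\ip YH| .
\end{equation}
Any solution of \eqref{eq:prog} has
$\|\cA(\hat X-x_0x_0^T)\|_1\le2\|w\|_1$ when $x_0x_0^T$ is feasible. So
\eqref{eq:CL} follows once the right side of \eqref{eq:smallball} is at
least $c/2$ for the set of normalized differences $X-xx^T$ with $X\in\cC$
and $x\in\R^n$. Part (i) follows from $\E\|Y\|_F\le\sqrt{mn(n+2)}$.

For (ii), take a prime $p\in[n,2n]$. For $\alpha\in\mathbb F_p\setminus\{0\}$
and $\beta\in\mathbb F_p$, let
\[
S=\{i\le n:\ \alpha i+\beta\in\{0,\dots,k-1\}\pmod p\}.
\]
There are at most $4n^2$ such sets, each of size at most $k$. A given
index lies in a fraction $\pi_1=k/p$ of them, and a given pair in a
fraction $\pi_2=k(k-1)/(p(p-1))>0$. Let $\cC$ consist of the matrices
whose principal submatrices $X_S$ are all positive semidefinite.

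Let $H=X-xx^T$ with $X\in\cC$. Each $H_S$ has at most one negative
eigenvalue. In particular $H_{ij}^2\ge H_{ii}H_{jj}$ whenever both
diagonal entries are negative. Summing gives
$\sum_i(H_{ii})_-\le\|H\|_F$, and so $\sum_i|H_{ii}|\le2\nu(H)$. Write
$B^\circ$ for the off-diagonal part of $B$. The nuclear norm of $H_S$
obeys
\[
\|H_S\|_*\le\tr H_S+2\|H_S\|_F\le3\sum_{i\in S}|H_{ii}|+2\|H_S^\circ\|_F .
\]
Its average over $S$ is at most
$(6\pi_1+2\sqrt{\pi_2})\nu(H)\le C(k/n)\nu(H)$. It follows that
\[
|\ip YH|=\Bigl|\sum_iY_{ii}H_{ii}
+\pi_2^{-1}\operatorname*{avg}_S\ip{Y_S^\circ}{H_S}\Bigr|
\le C\,\frac nk\,\nu(H)\max_S\|Y_S\| .
\]
Since $m\ge k\ge\log n$, Bernstein's inequality and a net for each $S$
give $\E\max_S\|Y_S\|\le C\sqrt{mk}$. The last term of
\eqref{eq:smallball} is thus at most $Cn/\sqrt{km}$. For $m\ge Cn^2/k$ we
conclude that
\begin{equation}\label{eq:growth}
\|X-xx^T\|_F\le C\,\|\cA(X-xx^T)\|_1/m
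\qquad\text{for all }X\in\cC,\ x\in\R^n,
\end{equation}
which proves the first half of (ii).

For the polytope, impose $|X_{ij}|\le1$, and impose $v^TX_Sv\ge0$ for
every $S$ and every $v$ in an $\eta$-net of the unit sphere of $\R^S$.
Any such $X$ has $X+2\eta kI\in\cC$. With probability $1-e^{-cm}$ we have
$\|\cA(I)\|_1\le2nm$, and then \eqref{eq:growth} holds on the polytope
with an additive error $C\eta kn$. The choice $\eta=c/n^2$ makes this
error at most $1/4$ and uses at most $n^{Ck}$ inequalities. \qed

\end{document}
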